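# On the Price of Alignment in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning draws the embeddings of two views together. A remaining misalignment is usually regarded as a defect, and within-view negative pairs have been recommended as a way to remove it. We determine what this remedy costs when the views are noisy and the embedding dimension $d\ge 3$ is fixed. For high-dimensional Gaussian views with noise level $\sigma$, we compute how far the large-batch loss can be lowered below its chance level, over all encoders and temperatures. With within-view negative pairs, or with a shared encoder, the answer is $(d-1)\log(1/\sigma)+O_d(1)$. With cross-view negative pairs alone, it is $\Theta_d(1/\sigma)$. Misaligned embeddings therefore capture exponentially more information, even though the two views are exchangeable. The lower bound comes from an encoder that abstains near the boundaries of a partition. The matching upper bound holds for every similarity function of bounded rank. The results apply to both the InfoNCE and the sigmoid loss.

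## 1. Introduction

Contrastive learning (CL) trains encoders to distinguish positive pairs, which are two views of one instance, from negative pairs, which come from different instances (Oord et al., 2018; Chen et al., 2020; Radford et al., 2021; Zhai et al., 2023). Its success is commonly explained by two properties of the embeddings: positive pairs are *aligned*, and different instances are spread over the sphere (Wang & Isola, 2020).

Theory for finite datasets supports this picture. Lee et al. (2025) classify losses by whether they use *cross-view* negative pairs, *within-view* negative pairs, or both. For InfoNCE-based losses, they find the same perfectly aligned optimum under all three choices. For additive losses such as the sigmoid loss, they show that cross-view pairs alone can leave positive pairs misaligned, and they recommend adding within-view pairs.

That analysis assumes that the dimension is about as large as the dataset and that views of different instances never overlap. Alignment is then free. In practice the dimension is small and the views are noisy, so it is natural to ask how much a model gives up by aligning them.

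We answer this question for Gaussian views, with no restriction on the encoders. We measure a loss by its *capacity*, the largest amount by which its large-batch value can be brought below chance. Our contributions are as follows.

- With within-view negative pairs, the capacity is $(d-1)\log(1/\sigma)+O_d(1)$. A normalized linear projection is optimal up to an additive constant.
- With cross-view negative pairs alone, the capacity is at least $cd/\sigma$ for high-dimensional data. For data of any fixed dimension, embeddings on the two-dimensional sphere already capture a $1-o(1)$ fraction of the mutual information as $\sigma\to0$.
- No encoders achieve more than $C_d/\sigma$, whatever the data dimension and the temperature. This converse is the main technical result, and it determines the order of the capacity for every fixed $d\ge3$.

## 2. Related Work

**Contrastive Loss.** The InfoNCE loss of CLIP (Oord et al., 2018; Radford et al., 2021) and the sigmoid loss (Zhai et al., 2023) use only cross-view negative pairs. SimCLR (Chen et al., 2020) and DCL (Yeh et al., 2022) use both kinds, and DHEL (Koromilas et al., 2024) uses only within-view pairs. We follow the common parametrization of Lee et al. (2025).

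**Understanding CL Through Alignment.** Aligned optima are known for finite datasets in high dimension (Lu & Steinerberger, 2022; Lee et al., 2025), whereas trained multimodal models show a modality gap (Liang et al., 2022). Lee et al. (2024) describe misaligned optima of the sigmoid loss in which the views lie on two parallel subspheres. Bangachev et al. (2025) show that such configurations reach zero loss on noiseless data when the temperature and bias are trained, as aligned ones also do. Cai et al. (2026) trace a gap to differences between the conditional laws of the modalities. In our setting the views are exchangeable, and misalignment is still strictly better.

**Effect of Embedding Dimension in CL.** For Gaussian views, linear contrastive models are closely tied to canonical correlation analysis (Baptista et al., 2025; Gulati et al., 2026). The embedding dimension has been linked to the number of shared latent variables (Gui et al., 2025; Gulati et al., 2026) and to the joint laws that a model can express (Stuart & Wolf, 2026). Zou et al. (2026) prove that Gaussians are extremal for information-constrained transport between equal marginals. Our Theorem 5.1, the elementary part of this paper, is a spherical counterpart of that bound. To our knowledge, the order of the capacity for two unrestricted encoders was not known.

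**Tools.** Our construction combines decoding with erasures (Forney, 1968) with random Gaussian caps (Karger et al., 1998). The converse uses hypercontractivity in the manner of lower bounds for common randomness and hashing (Bogdanov & Mossel, 2011; O'Donnell et al., 2014). Those bounds concern discrete labels, and the new step is to extract such labels from an arbitrary low-rank similarity. Other borrowed tools are credited where they are used.

## 3. Problem Setup

Let $X$ and $Z$ be independent standard Gaussian vectors in $\mathbb R^D$. For a noise level $0<\sigma\le 1/2$, the two views are
$$X \qquad\text{and}\qquad Y=rX+\sigma Z,\qquad r=\sqrt{1-\sigma^2}.$$
Up to scaling, these are two independently perturbed copies of one Gaussian instance. Their mutual information is $I(X;Y)=D\log(1/\sigma)$.

The encoders are arbitrary measurable maps $f,g:\mathbb R^D\to\mathbb S^{d-1}$, where $\mathbb S^{d-1}$ is the unit sphere of $\mathbb R^d$. A positive pair is $(u,v)=(f(X),g(Y))$, and $(u',v')$ denotes an independent copy. A batch consists of $n$ independent positive pairs $(u_i,v_i)$, and $\beta>0$ is the inverse temperature. We write $C_d$ for constants that depend only on $d$.

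**Contrastive Loss.** Let $(c_1,c_2)\in\{(1,0),(0,1),(1,1)\}$. Here $c_1$ switches on cross-view negative pairs and $c_2$ switches on within-view negative pairs.

**Definition 3.1 (InfoNCE-Based Loss).** This loss is the average of
$$\frac1n\sum_i\log\Big(1+c_1\sum_{j\ne i}e^{\beta u_i^\top(v_j-v_i)}+c_2\sum_{j\ne i}e^{\beta u_i^\top(u_j-v_i)}\Big)$$
and the same expression with $u$ and $v$ exchanged.

**Definition 3.2 (Sigmoid Loss).** For a bias $b$, put $\psi(x)=\log(1+e^{\beta x-b})$. This loss is
$$\frac1n\sum_i\log\big(1+e^{b-\beta u_i^\top v_i}\big)+\frac1n\sum_{i\ne j}\Big(c_1\psi(u_i^\top v_j)+c_2\frac{\psi(u_i^\top u_j)+\psi(v_i^\top v_j)}2\Big).$$

## 4. Capacity of Contrastive Losses

Both losses grow like $\log n$, so we study the part that depends on the encoders. Let $\mathbb E'$ average over $(u',v')$, and put
$$A_1=\frac{\mathbb E'[c_1e^{\beta u^\top v'}+c_2e^{\beta u^\top u'}]}{c_1+c_2},\qquad A_2=\frac{\mathbb E'[c_1e^{\beta v^\top u'}+c_2e^{\beta v^\top v'}]}{c_1+c_2}.$$

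**Definition 4.1 (Score and Capacity).** The *scores* of $(f,g,\beta)$ are
$$\mathcal I^{\rm info}_{c_1,c_2}=\beta\,\mathbb E[u^\top v]-\mathbb E\frac{\log A_1+\log A_2}2,\qquad \mathcal I^{\rm sig}_{c_1,c_2}=\beta\,\mathbb E[u^\top v]-\log\mathbb E\frac{A_1+A_2}2 .$$
The *capacity* $\mathcal I^\star_{c_1,c_2}$ of a loss is the supremum of its score over $f$, $g$ and $\beta$.

The score is the amount by which the loss lies below that of a constant shared encoder, in the limit $n\to\infty$ (Appendix A). Jensen's inequality gives $\mathcal I^{\rm sig}\le\mathcal I^{\rm info}$. We prove lower bounds for $\mathcal I^{\rm sig}$ and upper bounds for $\mathcal I^{\rm info}$, so every theorem holds for both losses.

**Comparison with Existing Metrics.** For a shared encoder, the score is the negative of the alignment–uniformity objective of Wang & Isola (2020). By the Donsker–Varadhan inequality,
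$$\mathcal I^{\rm info}_{1,0}\le I(u;v)\le I(X;Y).\tag{1}$$
The cross-view score is thus the information that can be read from the similarities. If $f$ depends on only $d$ linear features, as in canonical correlation analysis, then (1) bounds the score by $d\log(1/\sigma)$.

## 5. Behavior of Optimal Embeddings

We first treat losses with within-view negative pairs and then losses without them. All proofs are in Appendix B.

### 5.1. Contrastive Learning With Within-View Negative Pairs

**Theorem 5.1.** *Let $D\ge d\ge3$ and $c_2=1$. Then*
$$\big|\,\mathcal I^\star_{c_1,1}-(d-1)\log(1/\sigma)\,\big|\le C_d .$$
*The same estimate holds for $(c_1,c_2)=(1,0)$ if the supremum is restricted to encoders for which $u$ and $v$ have the same law, or to $f=g$.*

According to Theorem 5.1, each dimension of the sphere is worth one coordinate of the data. Within-view pairs reward an embedding for spreading out, while the noise forces $\mathbb E\|u-v\|^2$ to be at least of order $\sigma^2$ times the variance of the embedding. Nonlinear encoders cannot escape this trade-off. The last sentence of the theorem shows that closing the modality gap in distribution has the same effect.

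### 5.2. Contrastive Learning With Cross-View Negative Pairs Only

Without within-view pairs, $u$ need not be close to $v$. It only has to rank $v$ well among the other embeddings of the second view. In particular, $u$ may be equally similar to all of them, which amounts to abstaining.

**Proposition 5.2 (Embeddings That Abstain).** *Let $(X,Y)$ have any joint law, and let $X'$ be an independent copy of $X$. Let $\ell(Y)$ take values in a finite set $\mathcal S$, and let $\hat\ell(X)$ take values in $\mathcal S\cup\{\bot\}$. Put*
$$p=\Pr(\hat\ell(X)\ne\bot),\qquad \delta=\Pr\big(\hat\ell(X)\notin\{\bot,\ell(Y)\}\big),\qquad \kappa=\Pr(\hat\ell(X')=\ell(Y)).$$
*Suppose that points $(w_i)_{i\in\mathcal S}$ of $\mathbb S^{d-2}$ satisfy $w_i^\top w_j\le1-\eta$ for $i\ne j$, where $0<\eta\le1$. Then for all $a>0$ and $\beta\ge6a/\eta$, some encoders into $\mathbb S^{d-1}$ satisfy*
$$\mathcal I^{\rm sig}_{1,0}\ \ge\ ap-2\beta\delta-\log(1+e^a\kappa).\tag{2}$$

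In this construction, $v$ lies at latitude $45^\circ$ and its longitude encodes the label. The vector $u$ lies near the equator when it predicts a label, and at the pole when it abstains. Typical positive pairs are therefore about $45^\circ$ apart.

**Theorem 5.3 (Data of Fixed Dimension).** *Fix $d\ge3$ and $D\ge1$. As $\sigma\to0$,*
$$\mathcal I^\star_{1,0}=(1-o(1))\,I(X;Y),$$
*and this is achieved with $\beta=\sigma^{-2D/(d-2)+o(1)}$.*

For $D\ge d$, Theorem 5.1 limits a loss with within-view pairs to a fraction $(d-1)/D+o(1)$ of the mutual information. Theorem 5.3 shows that the cross-view loss has no such limit. One might then expect its capacity to grow without bound in $D$. Our main result shows that it saturates, and at what order.

**Theorem 5.4 (Capacity of Cross-View CL).** *For all $d$, $D$ and $\sigma\le1/2$,*
$$\mathcal I^\star_{1,0}\le C_d/\sigma .$$
*There are absolute constants $c,\sigma_0>0$ such that, if $d\ge3$, $\sigma\le\sigma_0$ and $D\ge d/\sigma$, then*
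$$\mathcal I^\star_{1,0}\ge c\,d/\sigma .$$

By Theorems 5.1 and 5.4, adding within-view negative pairs reduces the capacity from $\Theta_d(1/\sigma)$ to $\Theta_d(\log(1/\sigma))$. By (1), linear encoders fall short by the same exponential amount.

The order $1/\sigma$ has a simple explanation. Cells of Gaussian measure $e^{-a}$ can afford an abstention layer of width about $a^{-1/2}$. The noise crosses this layer with probability $\exp(-\Theta(1/(a\sigma^2)))$. Each crossing costs $e^{\Theta(a)}$, because $e^a$ labels must fit on a sphere of fixed dimension. The two exponents balance when $a$ is of order $1/\sigma$.

The converse shows that every low-rank similarity is subject to this balance. We enclose the embeddings of nearby inputs in ellipsoids and round each ellipsoid, one coordinate at a time, until it can be guessed from a noisier input. Hypercontractivity then leaves only $e^{O(1/\sigma)}$ likely ellipsoids. Reverse hypercontractivity shows that the similarity distinguishes only $e^{O(1/\sigma)}$ points inside each one.

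**Effect of Temperature.** Quantizing at scale $1/\beta$ gives
$$\mathcal I^{\rm info}_{1,0}\le(d-1)\log(1+\beta)+C_d .\tag{3}$$
A score of order $1/\sigma$ therefore requires an exponentially small temperature. The advantage of misalignment begins much earlier. The bound of Theorem 5.1 is reached at $\beta=\sigma^{-2}$, and for small $\sigma$, Theorem 5.3 applied to $d$ coordinates exceeds it at $\beta=\sigma^{-2d/(d-2)+o(1)}$.

**Caveats.** These results concern the large-batch limit and unrestricted encoders. They do not show that gradient descent finds such embeddings or that the embeddings help a downstream task. The constants are not optimized, and we report no experiments.

## 6. Conclusion

We determined the order of the capacity of contrastive losses on Gaussian views for each choice of negative pairs. The three choices share one optimum for InfoNCE-based losses in the setting of Lee et al. (2025). Once the views are noisy and the dimension is fixed, their capacities differ exponentially. The difference arises because misalignment lets an encoder express uncertainty.

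Two directions remain open. The first is the dependence on $d$, since our lower bound is linear in $d$ and we do not know whether $C_d$ can be taken linear. The second is whether the modality gap of trained models is used to abstain in this way.

## References

- Alon, N., Pach, J., Pinchasi, R., Radoičić, R., and Sharir, M. Crossing patterns of semi-algebraic sets. *J. Combin. Theory Ser. A*, 2005.
- Bangachev, K., Bresler, G., Noman, I., and Polyanskiy, Y. Global minimizers of sigmoid contrastive loss. arXiv:2509.18552, 2025.
- Baptista, R., Stuart, A., and Tran, S. A mathematical perspective on contrastive learning. Preprint, 2025.
- Bogdanov, A. and Mossel, E. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.
- Borell, C. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.
- Cai, Y., Zhang, Z., Liu, Y., and Shi, J. Q. The geometric mechanics of contrastive representation learning. arXiv:2601.19597, 2026.
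- Chazelle, B. and Friedman, J. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 1990.
- Chen, T., Kornblith, S., Norouzi, M., and Hinton, G. A simple framework for contrastive learning of visual representations. *ICML*, 2020.
- Cohen, M., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.
- Forney, G. D. Exponential error bounds for erasure, list, and decision feedback schemes. *IEEE Trans. Inf. Theory*, 1968.
- Fox, J., Pach, J., and Suk, A. A polynomial regularity lemma for semialgebraic hypergraphs and its applications in geometry and property testing. *SIAM J. Comput.*, 2016.
- Gui, Y., Ma, C., and Ma, Z. Multi-modal contrastive learning adapts to intrinsic dimensions of shared latent variables. Preprint, 2025.
- Gulati, P., Abdelaleem, E., Sederberg, A., and Nemenman, I. Mutual information and task-relevant latent dimensionality. arXiv:2602.08105, 2026.
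- Karger, D., Motwani, R., and Sudan, M. Approximate graph coloring by semidefinite programming. *J. ACM*, 1998.
- Kleinberg, J. and Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- Koromilas, P. et al. Bridging mini-batch and asymptotic analysis in contrastive learning. *ICML*, 2024.
- Lee, C., Chang, J., and Sohn, J. Analysis of using sigmoid loss for contrastive learning. arXiv:2402.12613, 2024.
- Lee, C., Lim, S., Lee, K., and Sohn, J. On the similarities of embeddings in contrastive learning. *ICML*, 2025. arXiv:2506.09781.
- Liang, W. et al. Mind the gap: Understanding the modality gap in multi-modal contrastive representation learning. *NeurIPS*, 2022.
- Lu, J. and Steinerberger, S. Neural collapse under cross-entropy loss. *Appl. Comput. Harmon. Anal.*, 2022.
- Matoušek, J. Cutting hyperplane arrangements. *Discrete Comput. Geom.*, 1991.
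- Mossel, E., O'Donnell, R., Regev, O., Steif, J., and Sudakov, B. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel J. Math.*, 2006.
- Nelson, E. The free Markoff field. *J. Funct. Anal.*, 1973.
- O'Donnell, R., Wu, Y., and Zhou, Y. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Trans. Comput. Theory*, 2014.
- Oord, A. van den, Li, Y., and Vinyals, O. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- Radford, A. et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- Stuart, A. and Wolf, F. Expressivity in multimodal contrastive learning. arXiv:2608.17203, 2026.
- Wang, T. and Isola, P. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
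- Yeh, C.-H. et al. Decoupled contrastive learning. *ECCV*, 2022.
- Zhai, X., Mustafa, B., Kolesnikov, A., and Beyer, L. Sigmoid loss for language image pre-training. *ICCV*, 2023.
- Zou, J., Chen, J., Özgür, A., and Wang, J. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041, 2026.

## A. Large-Batch Limits of Contrastive Losses

Fix $f,g,\beta$, and put $L_n=\log((c_1+c_2)n)$. All similarities are bounded. By the law of large numbers and bounded convergence, the loss in Definition 3.1 has expectation $L_n-\mathcal I^{\rm info}_{c_1,c_2}+o(1)$. Removing the $1$ inside the logarithm, as DCL and DHEL do, gives the same limit.

In Definition 3.2, take $b=L_n+b_0$. The expected loss is
$$L_n+b_0-\beta\,\mathbb E[u^\top v]+e^{-b_0}\,\mathbb E\frac{A_1+A_2}2+o(1).$$
The best choice of $b_0$ gives $L_n+1-\mathcal I^{\rm sig}_{c_1,c_2}+o(1)$. Both scores vanish for a constant shared encoder.

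## B. Proofs

### B.1. Proofs for Within-View Negative Pairs

For a random unit vector $z$ with independent copy $z'$, write
$$\operatorname{Var}z=\mathbb E\|z-\mathbb Ez\|^2,\qquad h_\beta(z)=-\mathbb E\log\mathbb E'e^{-\beta\|z-z'\|^2/2}.$$

**Lemma B.1.** *We have $h_\beta(z)\le\frac{d-1}2\log(1+\beta\operatorname{Var}z)+C_d$.*

*Proof.* Let $\varepsilon=\beta^{-1/2}$, and let $\tilde z$ be the point nearest to $z$ in a maximal $\varepsilon$-separated subset of the sphere. Points with the same $\tilde z$ are within $2\varepsilon$ of each other. Hence $h_\beta(z)\le2+\mathsf H(\tilde z)$, where $\mathsf H$ is Shannon entropy.

Since $\mathbb E\|z-z'\|^2=2\operatorname{Var}z$, some unit vector $z_0$ has $\mathbb E\|z-z_0\|^2\le2\operatorname{Var}z$. Put $R^2=\varepsilon^2+\operatorname{Var}z$, and let $k\ge0$ be the least integer with $\|z-z_0\|\le2^kR$. Markov's inequality gives $\Pr(k>j)\le2\cdot4^{-j}$, so $\mathbb Ek$ and $\mathsf H(k)$ are bounded by absolute constants.

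Given $k$, comparing areas shows that $\tilde z$ takes at most $C_d(2^kR/\varepsilon)^{d-1}$ values. Thus $\mathsf H(\tilde z)\le(d-1)\log(R/\varepsilon)+C_d$. ∎

**Proof of Theorem 5.1.** Let $z$ equal $u$ or $v$ with probability $1/2$ each. Since all embeddings are unit vectors,
$$\mathcal I^{\rm info}_{0,1}=\frac{h_\beta(u)+h_\beta(v)}2-\frac\beta2\mathbb E\|u-v\|^2,\qquad \mathcal I^{\rm info}_{1,1}=h_\beta(z)-\frac\beta2\mathbb E\|u-v\|^2 .$$
Put $V=\|\mathbb Eu-\mathbb Ev\|^2+\operatorname{Var}u+\operatorname{Var}v$. This bounds each of $\operatorname{Var}u$, $\operatorname{Var}v$ and $\operatorname{Var}z$.

Expanding $f$ and $g$ in Hermite polynomials gives
$$\mathbb E(u-\mathbb Eu)^\top(v-\mathbb Ev)\le r\,(\operatorname{Var}u+\operatorname{Var}v)/2 .$$
Therefore $\mathbb E\|u-v\|^2\ge(1-r)V\ge\sigma^2V/2$. By Lemma B.1, both scores are at most
$$\frac{d-1}2\log(1+\beta V)-\frac{\sigma^2\beta V}4+C_d\ \le\ (d-1)\log\frac1\sigma+C_d',$$
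where we used $1+\beta V\le\sigma^{-2}(1+\sigma^2\beta V)$. If $u$ and $v$ have the same law, the score does not depend on $(c_1,c_2)$. This proves all the upper bounds.

For the lower bound, let $f=g$ normalize the first $d$ coordinates, and take $\beta=\sigma^{-2}$. We use the elementary inequality
$$\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|x\|.\tag{4}$$
Applied to the first $d$ coordinates of $rX$ and $Y$, it gives
$$\mathbb E\|u-v\|^2\le\frac{4\sigma^2}{r^2}\cdot\frac d{d-2}\le16\sigma^2 .$$
Both embeddings are uniform on the sphere, so $\mathbb Ee^{-\beta\|u-u'\|^2/2}\le C_d\sigma^{d-1}$. Hence $\mathcal I^{\rm sig}_{c_1,c_2}\ge(d-1)\log(1/\sigma)-\log C_d-8$. ∎

### B.2. Proofs of the Lower Bounds for Cross-View Negative Pairs

**Proof of Proposition 5.2.** Place the $w_i$ in the orthogonal complement of a unit vector $e$, and put $\beta_0=\beta/\sqrt2$. Since $a/\beta_0\le1/4$, some $\alpha\in[0,\pi/4]$ satisfies $\beta_0(\sin\alpha+\cos\alpha-1)=a$. Define
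$$g(y)=\frac{e+w_{\ell(y)}}{\sqrt2},\qquad f(x)=\begin{cases}e,&\hat\ell(x)=\bot,\\ e\sin\alpha+w_{\hat\ell(x)}\cos\alpha,&\text{otherwise.}\end{cases}$$
Let $S(x,y)=\beta f(x)^\top g(y)-\beta_0$. This is $0$ when $\hat\ell(x)=\bot$. Otherwise,
$$S(x,y)=a-\beta_0\cos\alpha\,\big(1-w_{\hat\ell(x)}^\top w_{\ell(y)}\big).$$
This equals $a$ when the labels agree. It lies in $[a-2\beta,0]$ when they differ, because $\beta_0\eta\cos\alpha\ge a$.

Hence $\mathbb ES(X,Y)\ge ap-2\beta\delta$ and $\mathbb Ee^{S(X',Y)}\le1+e^a\kappa$. Since $\mathcal I^{\rm sig}_{1,0}=\mathbb ES(X,Y)-\log\mathbb Ee^{S(X',Y)}$, inequality (2) follows. ∎

**Proof of Theorem 5.3.** The upper bound is (1). For the lower bound, put $L=\log(1/\sigma)$ and $k=\lfloor1/(\sigma L)\rfloor$. Cut each coordinate axis into $k$ intervals of equal Gaussian measure, and let $\ell(y)$ be the resulting cell of $y$. Set $\hat\ell(x)=\bot$ if some coordinate of $rx$ is within $\sigma L^{2/3}$ of a cut point, and $\hat\ell(x)=\ell(rx)$ otherwise. Then
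$$1-p\le2DL^{-1/3},\qquad\delta\le2De^{-L^{4/3}/2},\qquad\kappa\le k^{-D}.$$
A maximal packing gives $k^D$ points of $\mathbb S^{d-2}$ with $\eta=k^{-2D/(d-2)}/C_d$. Take $a=D\log k$ and $\beta=6a/\eta$. Then $\beta\delta\to0$, and the right side of (2) is $(1-o(1))DL$. ∎

**Proof of the lower bound in Theorem 5.4.** First let $d=3$ and $D\ge1/\sigma$. All estimates below hold for sufficiently small $\sigma$.

Let $Q$ be the standard Gaussian tail function. Put $h^2=1/(20\sigma)$ and $N=\lceil1/Q(h)\rceil\le e^{0.51h^2}$. Draw independent standard Gaussian vectors $z_1,\dots,z_N\in\mathbb R^D$, and write $\xi_i(x)=z_i^\top x/\|x\|$. Define two labels:

- $\ell(y)$ is the least $i$ with $\xi_i(y)\ge h$, or $0$ if there is none.
- $\hat\ell(x)=i$ if $\xi_i(x)\ge h+1/h$ and $\xi_j(x)<h-1/h$ for all $j\ne i$. If there is no such $i$, then $\hat\ell(x)=\bot$.

We estimate the averages $\bar p,\bar\delta,\bar\kappa$ of $p,\delta,\kappa$ over the $z_i$.

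For fixed $x$, the $\xi_i(x)$ are independent standard Gaussians. Since $Q(h\pm1/h)/Q(h)\to e^{\mp1}$,
$$\bar p=N\,Q(h+1/h)\,\big(1-Q(h-1/h)\big)^{N-1}\longrightarrow e^{-1-e}>1/50 .$$

Outside an event of probability $2e^{-D/4}$, we have $\|Z\|\le2\sqrt D$ and $\|X\|\ge\sqrt D/2$. By (4), the directions of $X$ and $Y$ are then within $10\sigma$ of each other. A wrong prediction requires $|\xi_j(X)-\xi_j(Y)|>1/h$ for some $j$, so
$$\bar\delta\le2e^{-D/4}+2Ne^{-1/(200\sigma^2h^2)}\le2e^{-5h^2}+2e^{-1.49h^2}.$$

The directions of the independent vectors $X'$ and $Y$ have inner product at most $1/3$, except with probability $e^{-D/18}$. In that case $\xi_i(X')+\xi_i(Y)$ has conditional variance at most $8/3$. The event $\hat\ell(X')=\ell(Y)$ requires this sum to be at least $2h$ for some $i$, so
$$\bar\kappa\le e^{-D/18}+Ne^{-3h^2/4}\le e^{-h^2/5}.$$

Use $N+1$ equally spaced points of the circle, for which $\eta=N^{-2}$ is valid. Take $a=h^2/5$ and $\beta=6aN^2\le e^{1.1h^2}$. Then $\beta\bar\delta\to0$ and $e^a\bar\kappa\le1$. The right side of (2) is convex in $(p,\delta,\kappa)$, so some choice of the $z_i$ gives
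$$\mathcal I^{\rm sig}_{1,0}\ge a/50-1\ge10^{-4}/\sigma .$$

For general $d$, apply these encoders to $k=\lfloor d/3\rfloor$ disjoint blocks of $\lceil1/\sigma\rceil$ coordinates. Concatenate the outputs, divide by $\sqrt k$, pad with zeros, and multiply $\beta$ by $k$. The blocks are independent, so their scores $\mathcal I^{\rm sig}_{1,0}$ add. ∎

### B.3. Proofs of the Upper Bounds for Cross-View Negative Pairs

**Proof of (3).** Partition the sphere into at most $C_d(1+\beta)^{d-1}$ cells of diameter at most $1/\beta$. Then $\mathbb E'e^{\beta u^\top v'}$ is at least $e^{\beta u^\top v-1}$ times the probability that $v'$ lies in the cell of $v$. So $\mathbb E[\beta u^\top v-\log A_1]$ is at most one plus the entropy of that cell. The term with $A_2$ is symmetric. ∎

The rest of this section proves the upper bound in Theorem 5.4. Let $\mu$ be the standard Gaussian measure on $\mathbb R^D$. An *$s$-pair* consists of two jointly Gaussian vectors with law $\mu$ and cross-covariance $e^{-s}I$, where $0\le s\le\infty$. The views form a $\tau$-pair with $e^{-\tau}=r$, and $\sigma^2/2\le1-e^{-\tau}\le\tau\le\sigma^2$.

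We use three published results.

**(F1) Hypercontractivity** (Nelson, 1973). For an $s$-pair $(Y,W)$ and measurable sets $E,F$,
$$\Pr(Y\in E,\,W\in F)\le\mu(E)^{(1+\tanh s)/2}\,\mu(F)^{1/2}.$$

**(F2) Reverse hypercontractivity** (Borell, 1982; Mossel et al., 2006). For jointly Gaussian $Y,W$ with law $\mu$ and cross-covariance $\rho I$, where $0\le\rho<1$,
$$\Pr(Y\in E,\,W\in F)\ge(\mu(E)\mu(F))^{1/(1-\rho)}.$$

**(F3) Cutting lemma** (Chazelle & Friedman, 1990; weighted form in Matoušek, 1991). Take finitely many hyperplanes in $\mathbb R^q$ with nonnegative weights of total at most $1$, and let $0<\varepsilon\le1/2$. Then $\mathbb R^q$ is a union of at most $C_q\varepsilon^{-q}$ closed convex polyhedra with nonempty interior, such that the hyperplanes meeting any one interior have total weight at most $\varepsilon$.

From now on, $u,v:\mathbb R^D\to\mathbb R^q$ are measurable functions with finitely many values, not necessarily of unit norm. We fix $J\ge1$ with
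$$\mathbb E|u(X)^\top v(Y)|\le J.$$
The letter $C$ denotes constants that depend only on $q$ and may change from line to line.

The first lemma is the leverage-score argument for uniform sampling (Cohen et al., 2015).

**Lemma B.2.** *If $a_0,\dots,a_K$ are i.i.d. vectors in $\mathbb R^q$, then $a_0a_0^\top\preceq\sum_{k=1}^Ka_ka_k^\top$ with probability at least $1-2q/K$.*

*Proof.* Let $\Sigma=\sum_{k=0}^Ka_ka_k^\top$, with pseudoinverse $\Sigma^+$. The numbers $a_k^\top\Sigma^+a_k$ are exchangeable and sum to at most $q$. So $a_0^\top\Sigma^+a_0\le1/2$ with probability at least $1-2q/K$. In that case $a_0a_0^\top\preceq\Sigma/2$, which is the claim. ∎

The second lemma controls the similarity at larger noise levels. Its first step is the density theorem for semialgebraic relations (Alon et al., 2005; Fox et al., 2016).

**Lemma B.3 (Extrapolation).** *Let $(X',Y')$ be an $s$-pair with $\tau\le s\le\infty$, and let $0<p\le1/2$. Then*
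$$\Pr\big(|u(X')^\top v(Y')|>J\,p^{-C\min(s,1)/\sigma^2}\big)\le p .$$

*Proof.* Let $a,b\in\mathbb R^q$ be independent and finitely valued, and suppose that $\Pr(|a^\top b|>A)>p/2$ for some $A>0$. We claim that there are sets $\mathcal U,\mathcal V$ with
$$\Pr(a\in\mathcal U)\Pr(b\in\mathcal V)\ge p^C,\qquad |a^\top b|\ge A\ \text{ on }\ \mathcal U\times\mathcal V.\tag{5}$$
After a change of sign, $\Pr(a^\top b>A)>p/4$. Apply (F3) with $\varepsilon=p/8$ to the hyperplanes $\{w:w^\top b=A\}$, $b\ne0$, weighted by the law of $b$. Assign to each value of $a$ a polyhedron $\Pi(a)$ containing it.

With probability at least $p/8$, we have $a^\top b>A$ and the hyperplane of $b$ misses the interior of $\Pi(a)$. Then $w^\top b\ge A$ on all of $\Pi(a)$. One of the at most $Cp^{-q}$ polyhedra accounts for at least $p^C$ of this probability, which proves (5).

Now write the views as
$$X=e^{-s/2}W+\sqrt{1-e^{-s}}\,\tilde X,\qquad Y=e^{-s/2}W+\sqrt{1-e^{-s}}\,\tilde Y.$$
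Here $W\sim\mu$ is independent of $(\tilde X,\tilde Y)$, which are standard Gaussian with cross-covariance $\rho I$ and
$$\frac1{1-\rho}=\frac{1-e^{-s}}{1-e^{-\tau}}\le\frac{2\min(s,1)}{\sigma^2}.$$
Taking $\tilde X,\tilde Y$ independent instead produces the $s$-pair $(X',Y')$.

By Markov's inequality, $\mathbb E[\,|u(X)^\top v(Y)|\mid W]\le2J/p$ except with probability $p/2$. Fix such a $W$, and suppose that $\Pr(|u(X')^\top v(Y')|>A\mid W)>p/2$. Then (5) and (F2) give $A\,p^{C/(1-\rho)}\le2J/p$. Since $\min(s,1)/\sigma^2\ge1/2$, this is impossible for the threshold $A$ in the statement when its constant is large enough. ∎

We next introduce three terms.

- A *label* is a function of $y\in\mathbb R^D$ and of auxiliary randomness $\omega$ that takes finitely many values for each $\omega$. The randomness $\omega$ is independent of the data, and probabilities include it.
- A label $\ell$ is *$(N,\delta)$-predictable at time $s$* if there are lists $\mathcal L(w)$ of at most $N$ values, possibly depending on $\omega$, such that $\Pr(\ell(Y)\notin\mathcal L(W))\le\delta$ for an $s$-pair $(Y,W)$.
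- A positive semidefinite matrix $G$ *holds $(x,y)$ with width $M$* if
$$v(y)v(y)^\top\preceq G\qquad\text{and}\qquad u(x)^\top G\,u(x)\le J^2M^2 .$$

Write $Y_s=e^{-s}Y+\sqrt{1-e^{-2s}}\,Z'$, with $Z'\sim\mu$ independent of everything else. A *random $s$-shift* is a map $T(y)=e^{-s}y+\sqrt{1-e^{-2s}}\,z$, where a fresh $z\sim\mu$ is added to $\omega$.

**Lemma B.4 (Rounding).** *Let $s\ge\sigma$ and $K\ge2$. Let $G$ be a label such that $G(Y)$ holds $(X,Y)$ with width $e^{K/\sigma}$ with probability at least $1-\delta$, and $\Pr(G(Y)\ne G(Y_s))\le\delta$. Then there is a label $H$ such that:*

1. *$H$ is $(K^C,\delta+C/K)$-predictable at time $s$.*
2. *$H(Y_s)$ holds $(X,Y)$ with width $K^{Cs/\sigma^2}$, with probability at least $1-2\delta-C/K$.*

*Proof.* We may take $K$ to be an integer. Put $\Theta=e^{1/\sigma}$. For a vector $a$, let $[a]_G=(G^{1/2})^+a$ if $aa^\top\preceq G$, and $[a]_G=0$ otherwise. Then $\|[a]_G\|\le1$, and $G^{1/2}[a]_G=a$ in the first case.

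We construct $q\times(q+i)$ matrices $B_i(y)$ for $i=0,\dots,q$. Let $\ell_i(y)$ be the label consisting of $G(y)$ and the first $i$ rows of $B_i(y)$.

*Stage 0.* Draw $K$ random $s$-shifts $T_{0,k}$. Put $a_k(y)=[v(T_{0,k}y)]_{G(y)}$ and
$$B_0(y)=\Big(\sum_ka_k(y)a_k(y)^\top\Big)^{1/2}.$$
The label $\ell_0=G$ is $(1,\delta)$-predictable at time $s$, with lists $\{G(w)\}$.

*Stage $i\ge1$.* Suppose that $\ell_{i-1}$ is $(N,\delta')$-predictable at time $s$. Let $m(y)$ be the $i$-th row of $B_{i-1}(y)$, and put
$$\Delta(y,y')=\mathbf 1\{\ell_{i-1}(y)=\ell_{i-1}(y')\}\,\|m(y)-m(y')\|_\infty .$$
Draw $K^2N$ random $2s$-shifts $T_{i,k}$, and let $\lambda(y)=\max_k\Delta(y,T_{i,k}y)$. Define a vector $c(y)$ as follows.

- If $\lambda(y)<\Theta^{-K}$, let $c(y)=\Theta^{-K}e_i$, where $e_i$ is the $i$-th coordinate vector.
- Otherwise, take a maximizing $k$ and a column of $\pm(B_{i-1}(y)-B_{i-1}(T_{i,k}y))$ whose $i$-th entry is $\lambda(y)$. Multiply it by a number in $[1,\Theta)$ so that this entry becomes an integer power of $\Theta$, and call the result $c(y)$.

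In both cases the first $i-1$ entries of $c(y)$ vanish. Its $i$-th entry $t(y)$ is a power of $\Theta$ with $t(y)\ge\max(\lambda(y),\Theta^{-K})$. Let $\alpha(y)$ be the row vector of fractional parts of $m(y)/t(y)$, and set
$$B_i=[\,B_{i-1}-c\,\alpha,\ \ c\,].$$
The first $i-1$ rows of $B_i$ are those of $B_{i-1}$, followed by a zero. The $i$-th row is $t\cdot(\lfloor m/t\rfloor,1)$. Since $B_{i-1}=B_i\binom{I}{\alpha}$ and $\|\alpha\|^2\le2q$,
$$B_{i-1}B_{i-1}^\top\preceq(1+2q)\,B_iB_i^\top .\tag{6}$$

*Size of the columns.* Call $y'$ a *descendant* of $y$ if $y'=T_{0,k_0}T_{1,k_1}\cdots T_{i,k_i}y$, where any factor other than the first may be omitted. We claim that each column of $B_i(y)$ is a linear combination of the vectors
$$[v(y')]_{G(y)}\ \ (y'\text{ a descendant of }y)\qquad\text{and}\qquad\Theta^{-K}e_j\ \ (1\le j\le q),\tag{7}$$
with coefficients of total absolute value at most $K(3\Theta)^i$.

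For $i=0$, this follows from the polar decomposition of the matrix with columns $a_k(y)$. Each later stage multiplies the bound by at most $1+2\Theta$. It borrows columns only from points with the same label, hence with the same $G$. This proves the claim.

The vectors (7) have norm at most $1$. Therefore $\Theta^{-K}\le t\le\Theta^{K+2q}$, and $t$ has at most $2K+2q+1$ possible values.

*Predictability.* Let $(Y,W)$ be an $s$-pair. Draw $KN$ further random $s$-shifts $T'_k$, and put $Y^k=T'_kW$. Given $W$ and the randomness of earlier stages, $Y,Y^1,\dots,Y^{KN}$ are i.i.d.

Since $x(1-x)^{KN}\le1/(KN)$ on $[0,1]$, the probability that $\ell_{i-1}(Y)$ is on the list of $W$ but differs from every $\ell_{i-1}(Y^k)$ is at most $1/K$.

Each $(Y,Y^k)$ is a $2s$-pair that is independent of the shifts $T_{i,\cdot}$. By exchangeability, $\Pr(\Delta(Y,Y^k)>\lambda(Y))\le1/(K^2N)$. So, except with probability $\delta'+2/K$, some $k$ satisfies
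$$\ell_{i-1}(Y^k)=\ell_{i-1}(Y)\qquad\text{and}\qquad\|m(Y^k)-m(Y)\|_\infty\le t(Y).$$
Given $W$ and $\omega$, the label $\ell_i(Y)$ is then determined by $k$, by $t=t(Y)$, and by the vector $\lfloor m(Y)/t\rfloor-\lfloor m(Y^k)/t\rfloor$, whose entries lie in $\{-1,0,1\}$. Hence $\ell_i$ is predictable with lists of size $KN(2K+2q+1)3^{2q}$ and error $\delta'+2/K$.

After $q$ stages, $\ell_q$ is $(K^C,\delta+2q/K)$-predictable. It determines
$$H=(1+2q)^q\,G^{1/2}B_qB_q^\top G^{1/2},$$
which proves part 1.

*Width.* Except with probability $2\delta$, the matrix $G(Y_s)$ equals $G(Y)$ and holds $(X,Y)$ with width $\Theta^K$. Given $Y_s$ and the function $G$, the points $Y$ and $T_{0,k}Y_s$ are i.i.d. Lemma B.2 and (6) therefore give $v(Y)v(Y)^\top\preceq H(Y_s)$, except with further probability $2q/K$.

The point $Y_s$ has at most $K^C$ descendants. Each forms an $s'$-pair with $X$ for some $\tau\le s'\le Cs$. By Lemma B.3 and a union bound, except with probability $1/K$, all descendants $y'$ satisfy $|u(X)^\top v(y')|\le JK^{Cs/\sigma^2}$.

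On these events, every vector $a$ in (7), taken at $y=Y_s$, satisfies
$$|u(X)^\top G(Y_s)^{1/2}a|\le JK^{Cs/\sigma^2}.$$
For the vectors $\Theta^{-K}e_j$, this follows from the width of $G$. Passing to the columns of $B_q$ costs a factor $K(3\Theta)^q$, which is at most $K^{Cs/\sigma^2}$ because $s\ge\sigma$. This proves part 2. ∎

To apply Lemma B.4 repeatedly, we must turn a predictable label into one that rarely changes. We use correlated sampling (Kleinberg & Tardos, 2002) and Gaussian rotation (Pisier, 1986).

**Lemma B.5 (Stabilization).** *Let $H$ be $(N,\delta)$-predictable at time $s$. There is a label $\tilde H$ such that $(X,Y,\tilde H(Y))$ has the law of $(X,Y,H(Y_s))$ and, for all $s'>0$ and $0<\eta<1$,*
$$\Pr\big(\tilde H(Y)\ne\tilde H(Y_{s'})\big)\le2\delta+2N\eta+\sqrt{2(s'/s)\log(1/\eta)} .$$

*Proof.* Fix $\omega$, and let $w_l(y)=\Pr(H(Y_s)=l\mid Y=y)$. Draw independent standard exponential variables $E_l$, and let $\tilde H(y)$ minimize $E_l/w_l(y)$. Then $\tilde H(y)$ has law $w(y)$, which gives the first claim. Moreover,
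$$\Pr(\tilde H(y)=\tilde H(y')=l)\ge\frac{\min(w_l(y),w_l(y'))}{\sum_k\max(w_k(y),w_k(y'))}.$$
Summing over $l$ gives $\Pr(\tilde H(y)\ne\tilde H(y'))\le\|w(y)-w(y')\|_1$.

Write $w_l=\min(w_l,\eta)+F_l$. Separating the values on the list $\mathcal L(Y)$ from the others, and averaging over $\omega$, gives $\mathbb E\sum_l\min(w_l(Y),\eta)\le N\eta+\delta$. This accounts for the first two terms of the bound.

Gaussian differentiation gives
$$\nabla w_l(y)=(e^{2s}-1)^{-1/2}\,\mathbb E\big[Z'\,\mathbf 1\{H(Y_s)=l\}\mid Y=y\big].$$
By Jensen's inequality for exponential moments, a standard Gaussian vector conditioned on an event of probability $w$ has a mean of norm at most $\sqrt{2\log(1/w)}$. Hence $\|\nabla w_l\|\le w_l\sqrt{\log(1/w_l)/s}$. Since $F_l=\max(w_l-\eta,0)$, almost everywhere
$$\sum_l\|\nabla F_l\|\le\sqrt{\log(1/\eta)/s}.$$

Along the path $Y\cos\theta+Z'\sin\theta$, the position and the velocity at each angle are independent standard Gaussians. Integrating up to $\theta=\arccos e^{-s'}\le\sqrt{2s'}$ gives
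$$\mathbb E|F_l(Y)-F_l(Y_{s'})|\le\sqrt{2s'}\,\mathbb E\|\nabla F_l(Y)\|.$$
Summing over $l$ gives the third term. ∎

**Lemma B.6 (Iteration).** *There is $K_*\ge2$, depending only on $q$, such that every real $K\ge K_*$ admits a label $G$ with the following properties:*

1. *$G(Y)$ holds $(X,Y)$ with width $e^{K/\sigma}$, with probability at least $1-K^{-1/10}$.*
2. *$\Pr(G(Y)\ne G(Y_s))\le K^{-1/10}$ for every $s\le\sigma\sqrt K$.*

*Proof.* Let $G=\sum_{k\le\lceil K\rceil}v(z_k)v(z_k)^\top$ for independent $z_k\sim\mu$. This label does not depend on $y$. By Lemma B.2 and Lemma B.3 with $s=\infty$, it holds $(X,Y)$ with width $K^{C/\sigma^2}$, with probability at least $1-C/K$. So both properties hold for all $K$ above a threshold that depends on $\sigma$.

It now suffices to show that, for $K\ge K_*$, the statement for $K^{3/2}$ implies the statement for $K$. Apply Lemma B.4 with parameter $K^{3/2}$, time $s=\sigma K^{3/4}$ and $\delta=K^{-3/20}$. The resulting label has lists of size $N=K^C$, errors at most $CK^{-3/20}$, and width
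$$\exp\big(CK^{3/4}(\log K)/\sigma\big).$$
Apply Lemma B.5 to this label with $\eta=1/(NK)$. The new label, evaluated at $Y$, holds $(X,Y)$ with the same width and error. For $s'\le\sigma K^{1/2}$, it differs between $Y$ and $Y_{s'}$ with probability at most
$$CK^{-3/20}+CK^{-1/8}\sqrt{\log K}.$$
Once $K$ exceeds a constant that depends only on $q$, the width is at most $e^{K/\sigma}$ and both errors are at most $K^{-1/10}$. ∎

**Proof of the upper bound in Theorem 5.4.** For fixed $\beta$, the score is continuous under uniform approximation of the encoders. We may therefore assume that $f$ and $g$ take finitely many values. Put $q=d+1$ and
$$u(x)=\Big(\beta f(x),\,-\log\int e^{\beta f(x)^\top g(y)}d\mu(y)\Big),\qquad v(y)=(g(y),1).$$
Then $S(x,y)=u(x)^\top v(y)$ satisfies
$$\int e^{S(x,y)}\,d\mu(y)=1\qquad\text{for every }x.\tag{8}$$
The score $\mathcal I^{\rm info}_{1,0}$ is the average of $\mathbb ES(X,Y)$ and the same quantity with $f$ and $g$ exchanged. It suffices to bound $\mathbb ES$, where $S=S(X,Y)$, and we may assume that $\mathbb ES\ge0$. Take $J=1+\mathbb E|S|$, so that $J\le1+2\,\mathbb E\max(S,0)$.

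Let $K\ge K_*$. Apply Lemma B.4 with $s=\sigma$ to the label of Lemma B.6, and fix an $\omega$ for which the sum of the two errors is at most its average. We obtain a function $H$ and lists $\mathcal L$ of size at most $N=K^C$. Each of the following events fails with probability at most $CK^{-1/10}$:

- $H(Y)\in\mathcal L(W)$, for a $\sigma$-pair $(Y,W)$.
- $H(Y_\sigma)$ holds $(X,Y)$ with width $M=K^{C/\sigma}$.

*Few values of $H$ are likely.* Let $E_l=\{y:H(y)=l\}$ and $F_l=\{w:l\in\mathcal L(w)\}$. Then $\sum_l\mu(E_l)=1$ and $\sum_l\mu(F_l)\le N$. Put $\varepsilon=(K\sqrt N)^{-4/\sigma}$, and call $l$ *common* if $\mu(E_l)\ge\varepsilon$. By (F1), the bound $\tanh\sigma\ge\sigma/2$ and the Cauchy–Schwarz inequality,
$$\sum_{l\text{ not common}}\Pr(Y\in E_l,\,W\in F_l)\le\varepsilon^{\sigma/4}\sum_l\sqrt{\mu(E_l)\mu(F_l)}\le\frac1K .$$
So $H(Y)$ is common except with probability $CK^{-1/10}$, and the same holds for $H(Y_\sigma)$, which has the same law. There are at most $1/\varepsilon\le K^{C/\sigma}$ common values.

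*Large similarities are rare.* Fix $\Lambda>0$. For a common value $G$ and a vector $a\in\mathbb Z^q$ with $\|a\|\le JM+\sqrt q$, put
$$\Omega_{G,a}=\big\{y:\ v(y)v(y)^\top\preceq G,\ \ a^\top[v(y)]_G\ge\Lambda-\sqrt q\,\big\}.$$
Keep only the pairs $(G,a)$ for which some $x$ satisfies $\|G^{1/2}u(x)-a\|\le\sqrt q$. For such an $x$, we have $S(x,y)\ge\Lambda-2\sqrt q$ on $\Omega_{G,a}$. By (8), $\mu(\Omega_{G,a})\le e^{2\sqrt q-\Lambda}$. There are at most $J^qK^{C/\sigma}$ such pairs.

Suppose that $S(X,Y)\ge\Lambda$ and that a common value $G$ holds $(X,Y)$ with width $M$. Rounding $G^{1/2}u(X)$ to an integer vector $a$ shows that $Y$ lies in one of the retained sets $\Omega_{G,a}$. Therefore
$$\Pr(S\ge\Lambda)\le CK^{-1/10}+J^qK^{C/\sigma}e^{-\Lambda}.$$
For a suitable constant $C_1$ depending only on $q$, this gives
$$\Pr\Big(S\ge q\log J+\frac{C_1\log K}\sigma\Big)\le CK^{-1/10}\qquad\text{for all }K\ge K_* .$$
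Integrating this tail bound gives $\mathbb E\max(S,0)\le q\log J+C/\sigma$. Hence $J\le1+2q\log J+C/\sigma$, which forces $J\le C/\sigma$. Since $\mathbb ES\le J$ and no constant depends on $D$, $\beta$, $f$ or $g$, the theorem follows. ∎
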